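\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Q{\mathcal{Q}}
\newcommand\Neu{\mathcal{N}}
\newcommand\PG{\Pi_{\mathcal{G}}}
\newcommand\tr{^{\intercal}}

\title{Greedy Stochastic Matching:\\ Linear Conservation Laws and the Dimension of the Rate Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic matching model, items arrive at random and are paired along the edges of a compatibility graph. The matching rates of stable policies satisfy one balance equation per class and share no other linear identity. Greedy policies, which never postpone a feasible match, may share more. In this paper, we find all these identities, for every connected simple graph and every stabilizable vector of arrival rates.
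We deduce the dimension of the set of greedy matching rates from the modular decomposition of the graph. With $n$ classes, $m$ edges, and generic arrival rates, it equals $m-n$ minus $k(k-3)/2$ for each series module with $k\ge4$ children. Special arrival rates can lower it further; we describe them exactly, and they first occur with twelve classes. The rates of the first-come-first-matched policy always lie in the relative interior of this set.
We then extend the classification to identities involving mean queue lengths. In particular, stable greedy policies all have the same matching rates if and only if the graph is complete or unicyclic, and they all have the same delay if and only if it is complete multipartite.
\end{abstract}

\section{Introduction.}

Many systems, from organ exchanges to online platforms, pair items that arrive over time. In the model of Mairesse and Moyal~\cite{MM16}, the classes of items are the $n$ nodes of a graph $G$, whose $m$ edges say which classes can be paired. Class-$i$ items arrive at rate $\lambda_i$ and wait until they are matched. Under a stable policy, the vector $\mu$ of long-run matching rates along the edges solves the \emph{conservation equation} $A\mu=\lambda$, where $A$ is the incidence matrix of~$G$.

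Comte, Mathieu, Varma, and Bu\v{s}i\'c~\cite{CMVB} showed that, for a stabilizable problem, every positive solution of this equation is achieved by a stable policy. A controller who may leave compatible items waiting thus has exactly $m-n$ degrees of freedom. We ask how many remain when the controller must be \emph{greedy}, that is, must match an incoming item whenever possible. Equivalently: \emph{which conservation laws does greediness add to $A\mu=\lambda$?}

\subsection{Motivation.}

Greediness is often imposed, since it is hard to justify withholding an available match. It is then useful to know which objectives can still be influenced by the choice of partner.

The examples of~\cite{CMVB} show that the answer depends on the graph. Let $\PG$ be the set of matching-rate vectors of stable greedy policies. On a complete graph, $\PG$ is a single point, although $m-n$ is quadratic in~$n$. In the six-class Fish problem, $\PG$ contains all positive solutions of the conservation equation. Counting the decisions left to the controller does not explain the difference: we will meet graphs on which greedy policies have many choices and still obey additional laws.

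\subsection{Contributions.}

All our results assume that $G$ is simple and connected and that $(G,\lambda)$ is stabilizable.

First, we characterize the reward vectors $r$ such that $r\tr\mu$ is constant on $\PG$ (Theorem~\ref{thm:laws}). Up to the conservation equation, they are the vectors for which the next arrival has zero expected reward in every state, whatever greedy decision is taken. Thus, although each $\mu$ depends on an infinite Markov chain, the affine hull of $\PG$ is given by finitely many explicit equations. For every other reward vector, the First-Come-First-Matched (FCFM) policy is neither the best nor the worst greedy policy.

Second, we solve these equations using Gallai's modular decomposition, and we obtain $\dim\PG$ for every $\lambda$ (Theorem~\ref{thm:dim} and Proposition~\ref{prop:metered}). For generic $\lambda$, and for all $\lambda$ if $n\le11$,
\begin{equation}\label{eq:generic}
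\dim\PG=m-n-\sum_{M}\frac{k(M)\,(k(M)-3)}{2},
\end{equation}
where the sum runs over the series modules $M$ with $k(M)\ge4$ children. An example with twelve classes shows that~\eqref{eq:generic} can fail for special arrival rates.

Third, we apply these results. If $G$ has no clique of size four, greediness costs no dimension. At the other extreme, $\PG$ is a point only for complete and unicyclic graphs (Corollary~\ref{coro:point}).

Finally, we classify the linear identities that also involve mean queue lengths (Theorem~\ref{thm:queues}). It follows that greedy policies all have the same delay only on complete multipartite graphs (Corollary~\ref{coro:delay}).

We determine the affine hull of $\PG$ and a point of its relative interior. We do not describe its boundary.

\subsection{State of the art.}

\paragraph*{Matching rates.}
The closest work is~\cite{CMVB}, which introduces $\PG$, proves that it is convex, and studies it for complete graphs, the diamond graph, and the Fish problem. Its formula for the rates on a complete graph is the prototype of our Example~\ref{ex:series}. That paper and~\cite[Section~7]{BMM21} also identify the graphs on which $A\mu=\lambda$ alone determines the rates; among connected non-bipartite simple graphs, these are the unicyclic ones. These works give sufficient conditions for a quantity to be the same under all greedy policies. To our knowledge, no converse and no formula for $\dim\PG$ were available.

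\paragraph*{Greedy policies.}
The stability region is determined in~\cite{MM16}, which already singles out complete multipartite graphs as graphs on which greedy policies are maximally stable. Unstable greedy policies are studied in~\cite{MP17}, and the product form of FCFM is derived in~\cite{MBM21,C22}. The policies shown to be optimal in~\cite{KAG} are greedy on a subgraph selected by a linear program, whereas ours are greedy on $G$ itself. Recent work characterizes stabilizability on hypergraphs~\cite{M26,NB26}, where all greedy policies may be unstable.

\paragraph*{Conservation laws.}
Kleinrock's law~\cite{K65} and the achievable region of Coffman and Mitrani~\cite{CM80} are the single-server counterparts of our question. Our proofs borrow policy improvement from Markov decision theory~\cite{P94}, the kernel method from walks in the quarter plane~\cite{FIM99}, and a coupling in the spirit of the non-expansiveness property used in~\cite{MP17}.

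\subsection{Outline.}

\textbf{Section~\ref{sec:model}} recalls the model and the modular decomposition. \textbf{Section~\ref{sec:laws}} characterizes the conservation laws, and \textbf{Section~\ref{sec:dim}} counts them. \textbf{Section~\ref{sec:applications}} gives applications, and \textbf{Section~\ref{sec:queues}} adds queue lengths. The two longest proofs are in the appendices.

\section{Greedy stochastic matching.}\label{sec:model}

\subsection{Model.}

The graph $G=(V,E)$ is simple and connected. We write $V_i$ for the set of neighbors of~$i$, $V(I)=\bigcup_{i\in I}V_i$, and $\lambda(I)=\sum_{i\in I}\lambda_i$. Independent sets are non-empty by convention. The arrival rates are positive and normalized by $\lambda(V)=1$. We observe the system at arrival times, so the arriving classes are i.i.d.\ with law~$\lambda$.

Under a greedy policy, the vector $Q_t$ of queue lengths lies in the set $\Q$ of vectors $q\in\N^n$ whose support $I_q$ is empty or independent. We let $|q|=\sum_iq_i$ and denote the unit vectors by~$e_i$. An arrival of class $j\notin V(I_q)$ leads to $q+e_j$. An arrival of class $j\in V(I_q)$ leads to $q-e_i$, where the policy chooses $i\in I_q\cap V_j$. We write $q\oplus j$ for the resulting state, leaving the choice implicit.

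As in~\cite{CMVB}, a policy may randomize and keep extra information, provided that the full state is an irreducible Markov chain on a countable set with a unique empty state. The policy is \emph{stable} if this chain is positive recurrent. In that case, $\mu_{i,j}$ is the long-run number of matches along $\{i,j\}$ per arrival, and $\bar q\in[0,\infty]^n$ is the stationary mean of~$Q_t$. By Little's law, the \emph{delay} is $\sum_i\bar q_i$.

\subsection{Known results.}

The problem $(G,\lambda)$ is stabilizable if and only if~\cite{MM16}
\begin{equation}\label{eq:stab}
\lambda(I)<\lambda(V(I))\quad\text{for every independent set }I.
\end{equation}
We assume~\eqref{eq:stab} throughout. Then $G$ is not bipartite, $A$ has rank $n$, and $\PG$ is a non-empty convex subset of $\{\mu:A\mu=\lambda\}$~\cite{CMVB}.

FCFM matches an incoming item with the oldest compatible one. It is stable, and the word $w=w_1\cdots w_p$ of waiting classes, oldest first, has stationary probability~\cite{MBM21,C22}
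\begin{equation}\label{eq:product}
\pi(w)=\pi(\varnothing)\prod_{l=1}^p\frac{\lambda_{w_l}}{\lambda(V(\{w_1,\dots,w_l\}))}
\end{equation}
whenever its letters form an independent set.

\subsection{Modular decomposition.}\label{sec:modules}

A \emph{module} is a non-empty set $M\subseteq V$ such that each node outside $M$ is adjacent to all of $M$ or to none of it. The \emph{strong modules} form a tree with root $V$ whose leaves are the singletons. By Gallai's theorem~\cite{G67}, a strong module $M$ with at least two nodes is of exactly one of the following types.
\begin{itemize}
\item \emph{Parallel}: the induced graph $G[M]$ is disconnected. The children of $M$ are its components.
\item \emph{Series}: the complement of $G[M]$ is disconnected. The children of $M$ are the components of this complement.
\item \emph{Prime}: both graphs are connected. The children of $M$ are the maximal proper modules of $G[M]$, and they partition~$M$.
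\end{itemize}
The \emph{quotient} of $M$ is obtained by contracting each child to a node. In the prime case, Gallai's theorem states two more facts. The quotient has at least four nodes and no module other than singletons and its whole node set; in particular, it is connected and so is its complement. Moreover, any two edges of $G[M]$ that each join distinct children are connected by a sequence of edges in which consecutive edges form an induced three-node path.

\section{Conservation laws of greedy policies.}\label{sec:laws}

\subsection{Flat and neutral reward vectors.}

\begin{dfn}
A vector $\rho\in\R^m$ is \emph{flat} if $\rho_{i,j}=\rho_{i',j}$ whenever $i$ and $i'$ are non-adjacent neighbors of~$j$. For an independent set $I$ and $j\in V(I)$, we then let $\rho_{I,j}$ be the common value of $\rho_{i,j}$ over $i\in I\cap V_j$, and
\[
F_\rho(I)=\sum_{j\in V(I)}\lambda_j\,\rho_{I,j},\qquad F_\rho(\emptyset)=0.
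\]
A flat vector is \emph{neutral} if $F_\rho(I)=0$ for every independent set~$I$. The space of neutral vectors is denoted by~$\Neu$.
\end{dfn}

If $\rho$ is flat, then $F_\rho(I_q)$ is the expected reward of the next arrival in state $q$, under any greedy decision. Hence, for every stable greedy policy in steady state,
\begin{equation}\label{eq:flat}
\rho\tr\mu=\EE[F_\rho(I_Q)].
\end{equation}

Flat vectors are easy to describe. Let $M$ be a strong module with children $M_1,\dots,M_k$, and let $\ell_a=\lambda(M_a)$. An induced three-node path with one edge inside a child lies entirely in that child. By Section~\ref{sec:modules}, a flat vector on $G[M]$ therefore consists of an arbitrary flat vector on each $G[M_a]$, together with:
\begin{itemize}
\item in the series case, one value $\xi_{ab}$ on all edges between $M_a$ and $M_b$, for each pair $\{a,b\}$ (the value is unique because each child has a connected complement);
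\item in the prime case, one value $\xi$ on all edges between distinct children.
\end{itemize}
Write $F^M_\rho$ for the function $F_\rho$ computed in $G[M]$. If an independent set $I\subseteq M$ meets exactly the children indexed by $J$, then
\begin{equation}\label{eq:split}
F^M_\rho(I)=\sum_{a\in J}F^{M_a}_\rho(I\cap M_a)+
\begin{cases}
0&\text{(parallel)},\\
\sum_{b\ne a}\ell_b\,\xi_{ab}&\text{(series, where $J=\{a\}$)},\\
\xi\,\lambda\bigl(\bigcup_{a\in J}N_a\bigr)&\text{(prime)},
\end{cases}
\end{equation}
where $N_a$ is the union of the children adjacent to~$M_a$.

\subsection{Characterization.}

We call $r\in\R^m$ a \emph{conservation law} if $r\tr\mu$ is constant on~$\PG$.

\begin{thm}\label{thm:laws}
Let $(G,\lambda)$ be a stabilizable problem with $G$ connected, and let $r\in\R^m$. The following are equivalent:
\begin{enumerate}[(i)]
\item $r$ is a conservation law.
\item FCFM maximizes $r\tr\mu$ among stable greedy policies.
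\item $r=A\tr y+\rho$ for some $y\in\R^n$ and $\rho\in\Neu$.
\end{enumerate}
The pair $(y,\rho)$ is then unique, and $r\tr\mu=y\tr\lambda$ on $\PG$. Consequently, $\dim\PG=m-n-\dim\Neu$, and the rate vector of FCFM lies in the relative interior of~$\PG$.
\end{thm}

\begin{proof}[Sketch of the proof (complete proof in Appendix~\ref{app:laws})]
The difficult implication is (ii)$\Rightarrow$(iii). Given the queue lengths, FCFM takes each greedy decision with positive probability. If it is optimal, all decisions must therefore be equally good. After subtracting a vector $A\tr y$, this means that the reward is flat and that the relative value function does not change when a waiting item moves to a class at distance two.

A long queue can then be spread over a maximal independent set, where the total number of items is a random walk with negative drift. This determines the value of a long queue. A unique-continuation lemma carries this information down to the empty state and gives $F_\rho(\{i\})=0$. The modular decomposition extends this to all independent sets.
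\end{proof}

\subsection{Early examples.}

\begin{exa}[Series modules]\label{ex:series}
Let $M$ be a series module, and let $p_a$ be the stationary probability that some item of $M_a$ is waiting. Every neighbor of $M_b$ outside $M_a$ is adjacent to all of $M_a$. Hence, while an item of $M_a$ waits, an arrival in $M_b$ must be matched in~$M_a$. The total matching rate between the two children is thus
\begin{equation}\label{eq:series}
\mu(M_a,M_b)=\ell_a\,p_b+\ell_b\,p_a.
\end{equation}
The $k$ numbers $p_a$ may depend on the policy, but they determine $\binom k2$ rates. For $k\ge4$, eliminating them leaves $k(k-3)/2$ linear relations.
\end{exa}

\begin{exa}[Doubled wheel]\label{ex:wheel}
Replace each node of a five-cycle with a pair of adjacent nodes, consecutive pairs being completely joined. Add two nodes $u,u'$, each adjacent to all other nodes. Then $n=12$ and $m=46$, and no series module has four children.

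Take equal arrival rates, rescaled to $1$ in this example. Let $p_0$ be the probability that the system is empty, and $p',p''$ the probabilities that exactly one or exactly two of the five pairs hold items. Queues $u$ and $u'$ start only from the empty state and then grow at rate $1$ and shrink at rate $11$. Each is therefore non-empty with probability $p_0/10$, and $\mu_{u,u'}=p_0/5$. The total rate inside the five pairs is $\mu_{\rm in}=p'+2p''$. Probabilities sum to $1$ and matching rates sum to $6$, so
\[
\tfrac65p_0+p'+p''=1,\qquad \tfrac{11}5p_0+7p'+10p''=6.
\]
Hence $3\mu_{\rm in}-13\mu_{u,u'}=2$ under every stable greedy policy. We will see that this graph has no additional law for generic arrival rates.
\end{exa}

\section{Dimension of the greedy region.}\label{sec:dim}

\begin{dfn}
A strong module $M$ is \emph{metered} if some flat vector $\rho$ on $G[M]$ satisfies $F^M_\rho(I)=1$ for every independent set $I\subseteq M$.
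\end{dfn}

By~\eqref{eq:flat}, the probability that a metered module holds items can be read from the matching rates inside it. The law of Example~\ref{ex:wheel} comes from reading such a probability in two ways.

\begin{thm}\label{thm:dim}
Let $(G,\lambda)$ be a stabilizable problem with $G$ connected. For a series module $M$, let $k(M)$ be its number of children and $s(M)$ its number of metered children. Then
\[
\dim\PG=m-n-\sum_{M\text{ series}}\max\Bigl\{0,\ \frac{k(M)\,(k(M)-3)}2+s(M)\Bigr\}.
\]
\end{thm}

The next proposition makes this formula explicit, by one pass from the leaves of the tree to its root.

\begin{prop}\label{prop:metered}
Singletons and parallel modules are not metered. A series module is metered if and only if it has at least three children, or a metered child, or two children with $\ell_1=\ell_2$. A prime module is metered if and only if:
\begin{enumerate}[(a)]
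\item all its children are metered;
\item no three children are pairwise non-adjacent;
\item $d_a+d_b$ is the same for all pairs of non-adjacent children $M_a,M_b$, where $d_a$ is the total arrival rate of the other children not adjacent to~$M_a$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:dim} and Proposition~\ref{prop:metered}]
Let $\nu(M)$ be the dimension of the space of neutral vectors of $G[M]$. By Theorem~\ref{thm:laws}, we must compute $\nu(V)$. A singleton has $\nu=0$ and is not metered.

For a larger strong module $M$, we look for the flat vectors such that $F^M_\rho$ equals a constant $\kappa$ on independent sets. By~\eqref{eq:split} with $|J|=1$, each $F^{M_a}_\rho$ must equal a constant~$\kappa_a$. This constant can be any real number if $M_a$ is metered, and is zero otherwise. Given $\kappa_a$, the restriction of $\rho$ to $M_a$ ranges over an affine space of dimension $\nu(M_a)$. It remains to solve~\eqref{eq:split} for the $\kappa_a$ and the values between children.

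\smallskip\noindent\textbf{Parallel case.}
Sets $J$ of sizes one and two give $\kappa_a=\kappa$ and $2\kappa=\kappa$. So $M$ is not metered, and $\nu(M)=\sum_a\nu(M_a)$.

\smallskip\noindent\textbf{Series case.}
The equations are $\kappa_a+\sum_{b\ne a}\ell_b\xi_{ab}=\kappa$ for each~$a$. Their left-hand sides define a linear map from a space of dimension $\binom k2+s$ to $\R^k$. After rescaling rows and columns, its $\xi$ part is the incidence matrix of the complete graph $K_k$, which has rank $k$ if $k\ge3$. If $k=2$, the image is spanned by $(\ell_2,\ell_1)$ and the unit vectors of the metered children. The map is therefore onto unless $k=2$ and $s=0$. In that case it is injective, and its image contains $(1,1)$ if and only if $\ell_1=\ell_2$. This proves the criterion, and $\nu(M)=\sum_a\nu(M_a)+\max\{0,\binom k2+s-k\}$.

\smallskip\noindent\textbf{Prime case.}
Apply inclusion--exclusion to the independent sets of the quotient of sizes one, two, and three:
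\begin{equation}\label{eq:prime}
\kappa_a+\xi\lambda(N_a)=\kappa,\qquad
\xi\lambda(N_a\cap N_b)=\kappa,\qquad
\xi\lambda(N_a\cap N_b\cap N_c)=\kappa.
\end{equation}
The quotient has two nodes at distance two. So $\kappa=0$ forces $\xi=0$ and then $\kappa_a=0$ for all~$a$. Hence $\nu(M)=\sum_a\nu(M_a)$, which completes the proof of Theorem~\ref{thm:dim}.

Now suppose that $\kappa\ne0$, so that $\xi\neq0$, and let $H$ be the complement of the quotient. By~\eqref{eq:prime}, $N_a\cap N_b\subseteq N_c$ for every triangle $abc$ of~$H$. Thus $H$ has no induced paw (a triangle with a pendant edge). A connected paw-free graph is triangle-free or complete multipartite~\cite{O88}. The latter is impossible since the quotient is connected, which proves~(b).

Under (b), the ends of an edge $ab$ of $H$ have no common neighbor in $H$, so
\begin{equation}\label{eq:dab}
\lambda(N_a\cap N_b)=\lambda(M)-d_a-d_b,\qquad \lambda(N_a\setminus N_b)=d_b-\ell_a.
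\end{equation}
The first identity gives~(c). The second gives $\kappa_a=-\xi(d_b-\ell_a)$. If $\kappa_a=0$, all neighbors of $a$ in $H$ are leaves. Then $H$ is a star and the quotient is disconnected, a contradiction. This proves~(a).

Conversely, assume (a)--(c). By~\eqref{eq:dab}, $\lambda(N_a\cap N_b)$ is the same for all non-adjacent pairs, and it is positive since some pair is at distance two. Take $\xi$ equal to its inverse and $\kappa_a=1-\xi\lambda(N_a)$. Then $F^M_\rho=1$ by~\eqref{eq:split}.
\end{proof}

A child of a series module is never a series module, so the children counted by $s(M)$ are prime. Conditions (a)--(c) show that they are exceptional.

\begin{coro}\label{coro:generic}
In the setting of Theorem~\ref{thm:dim}, assume that $n\le11$ or that distinct subsets of $V$ have distinct total arrival rates. Then~\eqref{eq:generic} holds. Moreover, the affine hull of $\PG$ consists of the solutions of $A\mu=\lambda$ that can be written in the form~\eqref{eq:series}, with real numbers $p_a$, in every series module.
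\end{coro}

\begin{proof}
Consider a metered prime module, with $H$ as above. If $a$ and $a'$ have a common neighbor in $H$, then $d_a=d_{a'}$ by~(c). Their neighborhoods in $H$ differ, because $\{a,a'\}$ is not a module. So two distinct subsets of $V$ have the same total rate.

The same equality rules out the path on four nodes, which is the only possible $H$ with four nodes. The module therefore has at least five children. Each is metered and so contains an edge, and the module has at least ten nodes. For $s(M)$ to affect Theorem~\ref{thm:dim}, we need $k(M)\ge3$ or $s(M)=2$, hence $n\ge12$. This proves~\eqref{eq:generic}.

Solvability of~\eqref{eq:series} in $M$ means that $\mu$ is orthogonal to all vectors that have values $\xi_{ab}$ between the children of $M$, vanish elsewhere, and satisfy $\sum_{b\ne a}\ell_b\xi_{ab}=0$ for each~$a$. These vectors are neutral by~\eqref{eq:split}, and those of distinct modules have disjoint supports. By~\eqref{eq:generic}, they span~$\Neu$.
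\end{proof}

\section{Applications.}\label{sec:applications}

Table~\ref{tab:examples} illustrates Theorem~\ref{thm:dim}. In the doubled wheel with equal rates, the doubled five-cycle is metered, so the root has $k=3$ and $s=1$. The bound $n\le11$ in Corollary~\ref{coro:generic} is therefore sharp.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Graph & $m-n$ & $\dim\PG$\\ \hline
$K_n$, $n\ge3$ & $n(n-3)/2$ & $0$\\
$K_n$ minus an edge, $n\ge4$ & $n(n-3)/2-1$ & $n-3$\\
$K_5$ with a pendant node & $5$ & $3$\\
$K_{2,2,2}$ & $6$ & $6$\\
$K_{2,2,2,2}$ & $16$ & $14$\\
Doubled wheel, generic rates & $34$ & $34$\\
Doubled wheel, equal rates & $34$ & $33$\\ \hline
\end{tabular}
\caption{Degrees of freedom of stable policies and of stable greedy policies.}\label{tab:examples}
\end{table}

\begin{coro}\label{coro:point}
Let $(G,\lambda)$ be a stabilizable problem with $G$ connected.
\begin{enumerate}[(i)]
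\item If $G$ has no clique of size four, or no series module, then $\dim\PG=m-n$. In that case, stable greedy policies achieve every solution of $A\mu=\lambda$ close enough to the rate vector of FCFM.
\item $\PG$ is a single point if and only if $G$ is complete or unicyclic.
\end{enumerate}
\end{coro}

\begin{proof}
(i) A non-zero term in Theorem~\ref{thm:dim} requires a series module with at least four children or with a metered prime child. The latter has two adjacent children that each contain an edge. Both cases yield a clique of size four. The second claim follows from Theorem~\ref{thm:laws}.

(ii) Sufficiency is known~\cite{CMVB} and also follows from Theorem~\ref{thm:dim}. Assume that $m>n$ and that $G$ is not complete. By~(i), we may assume that $G$ has a maximal clique $K$ with at least four nodes. It suffices to find $z\ne0$ in $\ker A$ that is orthogonal to $\Neu$, since $z$ is then not a conservation law. Write $[ij]$ for the unit vector of the edge $\{i,j\}$.

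Suppose first that some $x\notin K$ has two neighbors $j,j'\in K$. Take $i\in K$ not adjacent to~$x$. Then $z=[xj]-[ji]+[ij']-[j'x]$ is orthogonal to all flat vectors.

Otherwise, let $D\neq\emptyset$ be the set of nodes of $K$ with a neighbor outside~$K$. For $j\in D$, a flat vector is constant on the edges from $j$ to $K\setminus\{j\}$. If $D$ contains two nodes $j,j'$, take two other nodes $i,i'\in K$ and $z=[ij]-[ji']+[i'j']-[j'i]$.

Finally, let $D=\{j\}$, and let $x\notin K$ be a neighbor of~$j$. For $i\in K\setminus\{j\}$, put $K_i=K\setminus\{i,j\}$. Every $\rho\in\Neu$ satisfies $\sum_{l\in K_i}\lambda_l\rho_{i,l}=F_\rho(\{i,x\})-F_\rho(\{x\})=0$. Hence the vector
\[
z^i=\frac1{\lambda(K_i)}\sum_{l\in K_i}\lambda_l\bigl([il]-[ij]-[lj]\bigr)
\]
satisfies $Az^i=-2e_j$ and $\rho\tr z^i=-2\rho_{x,j}$. Take $z=z^i-z^{i'}$ with $i\ne i'$, which is non-zero because $|K|\ge4$.
\end{proof}

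\section{Extension to queue lengths.}\label{sec:queues}

Kleinrock's law constrains mean queue lengths, so it is natural to allow them in our identities. Call an independent set $X$ a \emph{hub} if each of its nodes is adjacent to all of $V\setminus X$. The hubs are the edgeless children of $V$ when $V$ is a series module, and there are none otherwise.

The number of items in a hub leaves zero only from the empty state. It then increases with probability $\lambda(X)$ and decreases otherwise. Hence, under any stable greedy policy, with $p_0=\PP(Q=0)$,
\begin{equation}\label{eq:hub}
\PP\Bigl(\sum_{i\in X}Q_i=k\Bigr)=p_0\Bigl(\frac{\lambda(X)}{1-\lambda(X)}\Bigr)^k,\qquad k\ge1.
\end{equation}
This is the only source of laws involving queue lengths.

\begin{thm}\label{thm:queues}
Let $(G,\lambda)$ be a stabilizable problem with $G$ connected, and let $c\in\R^n\setminus\{0\}$. Consider the stable greedy policies with finite delay. The following are equivalent:
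\begin{enumerate}[(i)]
\item For some $r\in\R^m$, all these policies give the same value of $r\tr\mu+c\tr\bar q$.
\item For some $r\in\R^m$, FCFM maximizes $r\tr\mu+c\tr\bar q$ among them.
\item $V$ is metered, and $c$ is a linear combination of indicator vectors of hubs.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (iii). By~\eqref{eq:hub}, $c\tr\bar q$ is a fixed multiple of~$p_0$. By~\eqref{eq:flat}, $1-p_0=\rho\tr\mu$ for a fixed~$\rho$. This gives (i). FCFM has finite delay (see Lemma~\ref{lem:return}), so (i) implies (ii). The implication (ii)$\Rightarrow$(iii) is proved in Appendix~\ref{app:queues}.
\end{proof}

\begin{coro}\label{coro:delay}
Let $(G,\lambda)$ be a stabilizable problem with $G$ connected. If $G$ is complete multipartite, all stable greedy policies have the same delay. Otherwise, some stable greedy policy has a strictly smaller delay than FCFM, and another has a strictly larger one.
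\end{coro}

\begin{proof}
The graph is complete multipartite if and only if the hubs cover~$V$. In that case, normalization in~\eqref{eq:hub} determines $p_0$, and hence the delay. Otherwise, apply Theorem~\ref{thm:queues} with $c=\pm(1,\dots,1)$ and $r=0$.
\end{proof}

\appendix

\section{Supplementary material of Section~\ref{sec:laws}.}\label{app:laws}

The lemmas below allow a queue-length term $c$, which is needed in Appendix~\ref{app:queues}. The letter $C$ denotes constants that do not depend on the state.

\subsection{A size-based version of FCFM.}

Let $\Phi^\circ(q,j,i)$ be the stationary probability that FCFM matches a class-$j$ arrival with class $i$, given that the queue lengths are~$q$. It is positive for every $i\in I_q\cap V_j$, since the word may start with~$i$. These probabilities define a randomized greedy policy $\Phi^\circ$ with state space~$\Q$. By construction, the law $\pi(q)$ of the queue lengths under FCFM is stationary for $\Phi^\circ$. So $\Phi^\circ$ is stable, with the same $\mu$ and $\bar q$ as FCFM. Let $T=\inf\{t\ge0:Q_t=0\}$ under~$\Phi^\circ$.

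\begin{lem}\label{lem:return}
For each $p\ge1$, we have $\EE_q[T^p]\le C_p(1+|q|)^p$. In particular, FCFM has finite delay.
\end{lem}

\begin{proof}
We use a Hardy inequality on the tree of words. Let $\hat\pi(w)$ be the total probability of the words with prefix~$w$. By~\eqref{eq:product}, $\hat\pi(w)/\pi(w)$ depends only on the set of letters of $w$, so it is bounded by a constant~$B$.

Let $f$ be a bounded function on $\Q$ with $f(0)=0$, viewed also as a function of words. Let $w^-$ be $w$ without its last letter. With norms in $L^2(\pi)$, telescoping along prefixes gives
\[
\|f\|^2=\sum_{w\ne\varnothing}\hat\pi(w)\bigl(f(w)^2-f(w^-)^2\bigr)\le2B\sum_{w\ne\varnothing}\pi(w)\,|f(w)|\,|f(w)-f(w^-)|.
\]
By Cauchy--Schwarz, $\|f\|^2\le4B^2\sum_{w\ne\varnothing}\pi(w)(f(w)-f(w^-))^2$. If $w$ ends with $j$, then $\pi(w)\le\pi(w^-)\lambda_j/\lambda_{\min}$. So, with $P$ the transition matrix of $\Phi^\circ$ and $\eta=\lambda_{\min}/(8B^2)$,
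\[
\eta\|f\|^2\le\frac12\sum_{q,q'}\pi(q)P(q,q')\bigl(f(q')-f(q)\bigr)^2=\langle f,f-Pf\rangle.
\]

Run the chain at the jumps of a unit-rate Poisson process. Let $\tilde T$ be its hitting time of $0$, and $f_t(q)=\PP_q(\tilde T>t)$. Then $f_t(0)=0$, and $\partial_tf_t=Pf_t-f_t$ away from~$0$. Hence $\partial_t\|f_t\|^2\le-2\eta\|f_t\|^2$, and
\[
\PP_q(\tilde T>t)\le\pi(q)^{-1/2}e^{-\eta t}\le e^{C(1+|q|)-\eta t},
\]
because $\pi(q)\ge\pi(0)\lambda_{\min}^{|q|}$. The moment bound follows, since $\EE_q[T^p]\le\EE_q[\tilde T^p]$ by Jensen's inequality. Finally, the sum of $|Q_t|$ over an excursion from $0$ is at most the square of its length, so the delay is finite.
\end{proof}

\subsection{The relative value function.}

\begin{lem}\label{lem:value}
Assume that FCFM maximizes $r\tr\mu+c\tr\bar q$ among stable greedy policies with finite delay. Then $r=A\tr y+\rho$ with $\rho$ flat, and there is a function $h:\Q\to\R$ such that $h(0)=h(e_i)=0$ for all $i$, $|h(q)|\le C(1+|q|)^2$, and
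\begin{align}
h(q+e_i)&=h(q+e_{i'})&&\text{if $i,i'$ are at distance two and $q,\,q+e_i+e_{i'}\in\Q$},\label{eq:move}\\
h(q)&=c\tr q+F_\rho(I_q)+\sum_{j\in V}\lambda_j\,h(q\oplus j)&&\text{for all $q\in\Q$ and all greedy decisions}.\label{eq:poisson}
\end{align}
\end{lem}

\begin{proof}
Let $g$ be the optimal value. Let $Y_t$ be $c\tr Q_t$ plus the reward of the match made by the next arrival, if any. Set $h^\circ(q)=\EE_q\sum_{t<T}(Y_t-g)$ under $\Phi^\circ$. It has at most quadratic growth by Lemma~\ref{lem:return}, and
\begin{equation}\label{eq:poisson0}
h^\circ(q)=c\tr q-g+\sum_{j\notin V(I_q)}\lambda_jh^\circ(q+e_j)+\sum_{j\in V(I_q)}\lambda_j\sum_{i\in I_q\cap V_j}\Phi^\circ(q,j,i)\bigl(r_{i,j}+h^\circ(q-e_i)\bigr).
\end{equation}
For $q\ne0$, this is the Markov property. For $q=0$, it is the renewal-reward theorem.

Fix $q$, $j$, and $i\in I_q\cap V_j$. Let $\Delta_i$ be $r_{i,j}+h^\circ(q-e_i)$ minus the average of this quantity under $\Phi^\circ(q,j,\cdot)$. Modify $\Phi^\circ$ as follows: in each excursion from the empty state, the first class-$j$ arrival that finds state $q$ is matched with class~$i$. This greedy policy uses one bit of memory, which is reset in the empty state. Its excursions have a finite second moment by Lemma~\ref{lem:return}, so it is stable with finite delay.

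Under the new policy, the sum of $Y_t-g$ over an excursion has mean $\Delta_i$ times the probability that the modification is used, which is positive. Optimality gives $\Delta_i\le0$. The $\Delta_i$ have zero average with positive weights, so they all vanish. In other words,
\begin{equation}\label{eq:indiff}
r_{i,j}+h^\circ(q-e_i)\ \text{does not depend on }i\in I_q\cap V_j.
\end{equation}

Put $y_i=h^\circ(e_i)$, $\rho=r-A\tr y$, and $h(q)=h^\circ(q)-y\tr q$. Equation~\eqref{eq:poisson0} at $q=0$ reads $g=y\tr\lambda$. It follows that~\eqref{eq:poisson0} and~\eqref{eq:indiff} remain true with $(r,h^\circ,g)$ replaced by $(\rho,h,0)$. Then~\eqref{eq:indiff} at $e_i+e_{i'}$ shows that $\rho$ is flat, and~\eqref{eq:indiff} at $q+e_i+e_{i'}$ gives~\eqref{eq:move}. Finally, \eqref{eq:poisson0} becomes~\eqref{eq:poisson}.
\end{proof}

\subsection{Unique continuation.}

\begin{lem}\label{lem:kernel}
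Let $\alpha,\beta,\theta>0$ satisfy $\alpha+\beta+\theta=1$ and $\alpha<\beta$. Let $(x_{k,t})_{k,t\ge0}$ have at most polynomial growth and satisfy
\begin{equation}\label{eq:array}
x_{k,t}=\alpha x_{k+1,t}+\beta x_{k-1,t}+\theta x_{k,t+1},\qquad k\ge1,\ t\ge0.
\end{equation}
If $x_{k,0}=0$ for all large $k$, then $x$ is identically zero.
\end{lem}

\begin{proof}
The series $X_k(\zeta)=\sum_tx_{k,t}\zeta^t$ are analytic in the unit disk, and $p(s)=\sum_{k\ge1}x_{k,0}s^k$ is a polynomial. For $s,\zeta\in(0,1)$, summing~\eqref{eq:array} against $s^k\zeta^t$ gives
\[
\Bigl(1-\frac\alpha s-\beta s-\frac\theta\zeta\Bigr)\sum_{k\ge1}X_k(\zeta)s^k=\beta sX_0(\zeta)-\alpha X_1(\zeta)-\frac\theta\zeta\,p(s).
\]
Take $s\in(\sqrt{\alpha/\beta},1)$, and put $s'=\alpha/(\beta s)\in(0,s)$ and $\zeta=\theta/(1-\alpha/s-\beta s)$. We have $\zeta\in(0,1)$ because $\alpha/s+\beta s<\alpha+\beta$. The left-hand side vanishes at both $(s,\zeta)$ and $(s',\zeta)$. Subtracting the two equations yields
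\[
\beta X_0(\zeta)=\frac\theta\zeta\cdot\frac{p(s)-p(s')}{s-s'}.
\]
The last quotient is a symmetric polynomial in $s$ and~$s'$. Since $ss'=\alpha/\beta$ and $s+s'=(1-\theta/\zeta)/\beta$, it is a polynomial in~$1/\zeta$. So $X_0$ agrees on an interval, and hence on the punctured disk, with a polynomial in $1/\zeta$ without constant term. As $X_0$ is analytic at $0$, it is zero.

It follows that $p(s)=p(\alpha/(\beta s))$ on an interval. Thus $p$ is constant, and $p=p(0)=0$. We have shown that $x_{0,t}=0$ and $x_{k,0}=0$ for all $t$ and~$k$. Induction on $t$ in~\eqref{eq:array} concludes.
\end{proof}

\subsection{States with a single non-empty queue.}

Call an independent set \emph{linked} if it is connected for the relation of being at distance two in~$G$. If a linked set is not a maximal independent set, some node is at distance exactly two from it and can be added. So every linked set extends to a linked maximal independent set.

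Let $I$ be linked, and let $z\in\Q$ be such that $I\cup I_z$ is independent. Moving items one at a time with~\eqref{eq:move} gives
\begin{equation}\label{eq:gather}
h(q+z)=h(|q|\,e_i+z)\qquad\text{whenever }I_q\subseteq I\text{ and }i\in I.
\end{equation}

\begin{lem}\label{lem:single}
In the setting of Lemma~\ref{lem:value}, let $\sigma_i=h(2e_i)$.
\begin{enumerate}[(a)]
\item $h(ke_i)=\sigma_i\binom k2$ for all $i\in V$ and $k\ge0$.
\item If $I$ is a linked maximal independent set and $i\in I$, then $c_i=\sigma_i\bigl(\lambda(V(I))-\lambda(I)\bigr)$ and $F_\rho(I)=-\sigma_i\lambda(V(I))$.
\item $F_\rho(\{i\})=-\sigma_i\lambda(V_i)$ for all $i\in V$.
\item If $\sigma$ vanishes on a module $M\ne V$, then $F_\rho(I)=0$ for every independent set $I\subseteq M$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $i$ and a linked maximal independent set $I\ni i$. Let $\phi(k)=h(ke_i)$.

\smallskip\noindent\textbf{Long queues.}
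If $I_q=I$ and $|q|=k$, then~\eqref{eq:poisson} and~\eqref{eq:gather} give
\begin{equation}\label{eq:walk}
\phi(k)=c\tr q+F_\rho(I)+\lambda(I)\,\phi(k+1)+\lambda(V(I))\,\phi(k-1).
\end{equation}
Comparing the states with $k=|I|+1$ shows that $c$ is constant on $I$, so $c\tr q=c_ik$. Put $\sigma=c_i/(\lambda(V(I))-\lambda(I))$ and $\delta_k=\phi(k+2)-2\phi(k+1)+\phi(k)-\sigma$. Taking differences in~\eqref{eq:walk} gives $\lambda(I)\delta_k=\lambda(V(I))\delta_{k-1}$ for $k\ge|I|$. By~\eqref{eq:stab} and the growth bound on $h$, we get $\delta_k=0$ for all $k\ge|I|-1$.

\smallskip\noindent\textbf{Short queues.}
Let $R=V\setminus(\{i\}\cup V_i)$. If $R$ is empty, then $I=\{i\}$ and all the $\delta_k$ vanish. Otherwise, set $\alpha=\lambda_i$, $\beta=\lambda(V_i)$, and $\theta=\lambda(R)$. Let $Z_t$ be the queue-length process started empty, fed only with classes $j\in R$ with probabilities $\lambda_j/\theta$, under a fixed greedy rule. It need not be stable. Since $|Z_t|\le t$, the array $H_{k,t}=\EE[h(ke_i+Z_t)]$ has at most quadratic growth.

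Apply~\eqref{eq:poisson} at $ke_i+Z_t$ with $k\ge1$, matching every arrival from $V_i$ with class~$i$. This gives
\begin{equation}\label{eq:H}
H_{k,t}=c_ik+b_t+\alpha H_{k+1,t}+\beta H_{k-1,t}+\theta H_{k,t+1},
\end{equation}
where $b_t$ does not depend on $k$, and $b_0=F_\rho(\{i\})$. Hence $x_{k,t}=H_{k+2,t}-2H_{k+1,t}+H_{k,t}-\sigma$ satisfies~\eqref{eq:array}, and $x_{k,0}=\delta_k$. We have $\alpha<\beta$ by~\eqref{eq:stab}, so Lemma~\ref{lem:kernel} gives $x=0$.

In both cases, $\delta_k=0$ for all $k\ge0$. As $\phi(0)=\phi(1)=0$, we obtain $\sigma=\sigma_i$ and~(a). Substituting in~\eqref{eq:walk} gives~(b).

\smallskip\noindent\textbf{Proof of (c).}
If $R$ is empty, this is~(b). Otherwise, $x=0$ shows that $H_{k,1}-H_{k,0}$ is affine in $k\ge0$. It vanishes at $k=0$, because $h(e_j)=h(0)=0$. Equation~\eqref{eq:H} at $t=0$ reads
\[
0=c_ik+F_\rho(\{i\})+\alpha\sigma k-\beta\sigma(k-1)+\theta(H_{k,1}-H_{k,0}),\qquad k\ge1.
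\]
The constant term of this affine function of $k$ is $F_\rho(\{i\})+\beta\sigma$, which must be zero.

\smallskip\noindent\textbf{Proof of (d).}
Some node outside $M$ is adjacent to all of $M$, so every independent subset of $M$ is linked. By (a) and~\eqref{eq:gather}, $h$ vanishes on the states supported in~$M$. By (b), $c$ vanishes on~$M$. Let $O$ be the set of nodes outside $M$ with no neighbor in~$M$. For $q\ne0$ supported in $M$, equation~\eqref{eq:poisson} becomes
\[
F_\rho(I_q)=-\sum_{j\in O}\lambda_j\,h(q+e_j).
\]
By~\eqref{eq:gather}, the right-hand side is unchanged when $q$ is replaced with $|q|e_i$, for $i\in I_q$. Hence $F_\rho(I_q)=F_\rho(\{i\})$, which is zero by~(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laws}.}

If (iii) holds, then $r\tr\mu=y\tr\lambda$ on $\PG$ by~\eqref{eq:flat}. So (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate.

Assume (ii), and apply Lemmas~\ref{lem:value} and~\ref{lem:single} with $c=0$. By~(b), all the $\sigma_i$ are zero, and $F_\rho$ vanishes on linked maximal independent sets. By~(d), it also vanishes on the independent subsets of each child of~$V$. If $V$ is a series module, these are all the independent sets. Otherwise $V$ is prime. Applying~\eqref{eq:split} to $I$ and to each $I\cap M_a$ then gives
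\[
F_\rho(I)=\xi\Bigl(\lambda\Bigl(\bigcup_{a\in J}N_a\Bigr)-\sum_{a\in J}\lambda(N_a)\Bigr).
\]
Pick one node in each of two children at distance two in the quotient, and extend this pair to a linked maximal independent set~$I$. For this set, the left-hand side is zero and the bracket is negative. Hence $\xi=0$, and $\rho$ is neutral. This proves~(iii).

For uniqueness, suppose that $A\tr y$ is neutral. Then $y\tr\lambda=0$ by~\eqref{eq:flat}, and flatness makes $y$ constant on linked sets. For a linked maximal independent set $I\ni i$, we get
\[
0=\sum_{j\notin I}\lambda_j(y_i+y_j)=y_i\bigl(\lambda(V(I))-\lambda(I)\bigr),
\]
so $y=0$. The conservation laws thus form a space of dimension $n+\dim\Neu$. This space is the orthogonal complement of the direction of the affine hull of $\PG$, which gives $\dim\PG$.

Lastly, $\PG$ is convex. If the rate vector of FCFM were not in its relative interior, it would maximize a linear function that is not constant on~$\PG$. This contradicts (ii)$\Rightarrow$(i).\qed

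\section{Supplementary material of Section~\ref{sec:queues}.}\label{app:queues}

Assume statement (ii) of Theorem~\ref{thm:queues}, and take $\rho$, $h$, and $\sigma$ from Lemmas~\ref{lem:value} and~\ref{lem:single}.

\subsection{A one-item coupling.}

Suppose that two states differ by exactly one item and receive the same arrival. Whatever greedy decision is taken in the first, some greedy decision in the second preserves this property:
\begin{itemize}
\item If the first system matches with class $l$, the second does the same when it can. When it cannot, the first has just moved to the second's former state, and any decision will do.
\item If the first system stores the arrival, the second either stores it or must match it with its extra item.
\end{itemize}

Run the first system from $q$ under $\Phi^\circ$ and the second from $q+e_l\in\Q$. By~\eqref{eq:poisson}, the process $h(Q_t)+\sum_{t'<t}(c\tr Q_{t'}+F_\rho(I_{Q_{t'}}))$ is a martingale in each system. Up to time $T$, both martingales are dominated by $C(1+|q|+T)^2$, which is integrable. At time $T$, the two states are $0$ and a unit vector, where $h$ vanishes. Optional stopping gives
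\begin{equation}\label{eq:gradient}
|h(q+e_l)-h(q)|\le C\,\EE_q[T]\le C'(1+|q|).
\end{equation}

\begin{lem}\label{lem:levels}
If $\sigma_i\ne0$, no edge joins two nodes at the same distance $d\ge2$ from~$i$.
\end{lem}

\begin{proof}
Keep the notation $R,\alpha,\beta,\theta$ of Lemma~\ref{lem:single}; we may assume that $R\neq\emptyset$. Let $S\subseteq R$ be the set of nodes at distance two from~$i$.

\smallskip\noindent\textbf{A limit function.}
For $z\in\Q$ supported in $R$, put $D_k(z)=h(ke_i+z)-h(ke_i)$. By~\eqref{eq:gradient}, the sequence $D_k(z)/k$ is bounded. Let $u(z)$ be its value under a fixed Banach limit, that is, a positive shift-invariant linear extension of the limit to bounded sequences. The function $u$ has three properties.
\begin{enumerate}[(1)]
\item Its increments $u(z+e_l)-u(z)$ are uniformly bounded, by~\eqref{eq:gradient}.
\item If $v\in S$ and $z+e_v\in\Q$, then $u(z+e_v)=u(z)+\sigma_i$. Indeed, \eqref{eq:move} and Lemma~\ref{lem:single}(a) give $D_k(z+e_v)=D_{k+1}(z)+\sigma_ik$.
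\item The sum $\sum_{j\in R}\lambda_j(u(z\oplus j)-u(z))$ depends neither on $z$ nor on the greedy decisions. Indeed, for fixed $z$, equation~\eqref{eq:poisson} gives
\[
D_k(z)=O(1)+\alpha D_{k+1}(z)+\beta D_{k-1}(z)+\sum_{j\in R}\lambda_j\bigl(D_k(z\oplus j)-D_k(e_j)\bigr),
\]
so the sum equals $\sum_{j\in R}\lambda_ju(e_j)$.
\end{enumerate}

\smallskip\noindent\textbf{A bounded martingale.}
Fix $v\in S$. Couple two systems $Z$ and $Z'$ started from $0$ and $e_v$, fed only with classes in~$R$. The system $Z$ matches with a longest compatible queue. Let $\tau$ be the first time $t\ge1$ at which the item by which they differ has its class in~$S$. At times $1\le t<\tau$, the systems hold the same items with classes in $S$, and we delete these items from both. By~(2), this does not change $u(Z'_t)-u(Z_t)$. By (1) and~(3), this difference, stopped at $\tau$, is a bounded martingale. It starts at~$\sigma_i$.

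We claim that $\tau$ is almost surely finite. Before $\tau$, the state $z$ of $Z$ is supported in $R\setminus S$, so all neighbors of its support lie in~$R$. With $L_p=\{l:z_l\ge p\}$, the drift of $\sum_lz_l^2$ is at most
\[
1+\frac2\theta\Bigl(\sum_l\lambda_lz_l-\sum_j\lambda_j\max_{l\in V_j}z_l\Bigr)=1+\frac2\theta\sum_{p\ge1}\bigl(\lambda(L_p)-\lambda(V(L_p))\bigr).
\]
By~\eqref{eq:stab}, this tends to $-\infty$ as $|z|$ grows. The empty state is reachable from every state, so Foster's criterion shows that $Z$ visits it infinitely often on $\{\tau=\infty\}$. At each such visit, $Z'$ holds a single item. If the next arrivals follow a shortest path from its class to $S$, the extra item travels along this path, changing system at each step, and $\tau$ occurs. This has a probability bounded away from zero, which proves the claim.

At time $\tau$, the martingale equals $\sigma_i$ if the extra item is in $Z'$, and $-\sigma_i$ if it is in~$Z$. Since $\sigma_i\ne0$, the second case has probability zero.

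\smallskip\noindent\textbf{Conclusion.}
Suppose that an edge joins two nodes at distance $d\ge2$ from~$i$. Then there is a walk of odd length $2d-3$ with both ends in $S$ and all inner nodes in $R\setminus S$. Take its first node as~$v$. With positive probability, the arrivals follow this walk, and the extra item is in $Z$ at time~$\tau$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:queues}.}

Let $G_2$ be the graph on $V$ that joins nodes at distance two in~$G$. By~\eqref{eq:gather}, $\sigma$ is constant on each component of~$G_2$. Let $X$ be a component on which $\sigma\ne0$, and let $Y=V\setminus X$.

\smallskip\noindent\textbf{$X$ is independent.}
For $i\in X$, let $X_i\subseteq X$ be the set of nodes at even distance from~$i$. It is independent by Lemma~\ref{lem:levels}. Suppose that $x\in X_i$ and $x'\notin X_i$ are at distance two, with a common neighbor~$j$. The adjacent nodes $j$ and $x'$ are both at odd distance from $i$, so both are neighbors of $i$ by Lemma~\ref{lem:levels}. In particular, $x\ne i$. Then $i$ and $x'$ are adjacent and both at distance two from $x$, which contradicts Lemma~\ref{lem:levels} applied to~$x$.

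Hence $X=X_i$ for every $i\in X$. So $X$ is independent and, by Lemma~\ref{lem:levels} again, the ends of any edge inside $Y$ are adjacent to all of~$X$. Such an edge $\{l,l'\}$ exists because $G$ is not bipartite.

\smallskip\noindent\textbf{$X$ is a hub.}
Suppose that some $j\in Y$ is not adjacent to all of~$X$. Then $V_j\subseteq X$; pick $x\in V_j$. The node $j$ is at distance two from both $l$ and~$l'$. Its component in $G_2$ is therefore not independent, so $\sigma_j=0$ by the previous step. Flatness and Lemma~\ref{lem:single}(c) give $\rho_{x,j}\lambda(V_j)=F_\rho(\{j\})=0$. No neighbor of $x$ is adjacent to $j$, so $\rho$ vanishes on all edges at $x$, by flatness. Thus $F_\rho(\{x\})=0$, which contradicts $\sigma_x\ne0$.

By Lemma~\ref{lem:single}(b), $c$ is constant on each such hub and vanishes wherever $\sigma$ does. It is therefore a linear combination of indicator vectors of hubs.

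\smallskip\noindent\textbf{$V$ is metered.}
Since $c\ne0$, there is a hub $X$ on which $\sigma$ takes a value $\sigma_X\ne0$, and $V$ is a series module. If it has at least three children, it is metered by Proposition~\ref{prop:metered}. Otherwise, its children are $X$ and $Y$, and $Y$ is not a hub, so $\sigma$ vanishes on~$Y$. By Lemma~\ref{lem:single}(c), $\rho$ equals $-\sigma_X$ on the edges between $X$ and~$Y$. By Lemma~\ref{lem:single}(d) and~\eqref{eq:split}, we get $F^Y_\rho(I)=\sigma_X\lambda(X)\ne0$ for every independent set $I\subseteq Y$. So $Y$ is metered, and so is $V$ by Proposition~\ref{prop:metered}.\qed

\end{document}
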